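# The Size of Chaos in Nonlinear MCMC: A Phase Transition in Dimension Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the $N$ particles returned by the nonlinear MCMC samplers of Vuckovic [1] can pass for independent draws from the target. For Langevin-based samplers on the $d$-dimensional torus, we determine the Hellinger distance to independence up to constants, for every block size and step size. When the steps are small, the answer is $N$ for $d\le7$, $N/\sqrt{\log N}$ for $d=8$, and $N^{d/(2d-8)}$ for $d\ge9$. We also characterize when the entire output is contiguous to an i.i.d. sample.

## 1 Introduction

The output of a particle sampler is often used as if it were an i.i.d. sample. It is passed to density estimators, nearest-neighbour methods and two-sample tests, whose guarantees assume independence. A law of large numbers does not justify this. One needs control of the joint law of many particles.

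In the nonlinear MCMC algorithms of [1], built from the kernels of [2], each primary particle makes local moves and occasionally jumps onto one of $N$ auxiliary particles. Theorem 3 of [1] gives a total variation bound of order $q^2/N$ between $q$ primary particles and $q$ independent ones. This covers $q=o(\sqrt N)$, the range in which no two particles are likely to have jumped to the same place.

However, particles that jump to the same place then diffuse apart, and an observer of the output is not told which ones are related. This paper studies how large $q$ must be before the dependence can be detected. This threshold is called the *size of chaos*.

### 1.1 Contributions

- We find the size of chaos for both interactions of [1], with matching upper and lower bounds (Theorem 1). Its exponent depends on the dimension, and the critical dimension is eight.
- We give a necessary and sufficient condition for the whole output to be contiguous to an i.i.d. sample (Theorem 2).
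- We prove the upper bounds on any Polish space, assuming only two-sided bounds on the importance weight and heat kernel bounds on the local move. The auxiliary chain need not mix.

### 1.2 Background

**The Size of Chaos.** Propagation of chaos for growing blocks was studied in [3] for Gibbs measures and in [4] for genetic models. For mean field diffusions, Lacker [5] proved the sharp entropy rate $(q/N)^2$, which was made uniform in time in [6]. The size of chaos there is $N$. For systems with copying or collisions, the general estimates have the birthday form $q^2/N$ [1, 7, 8]. The threshold $\sqrt N$ also occurs in the critical Curie–Weiss model [9].

Recent work gives entropic chaos for a class of mean field jump processes [10] and Wasserstein bounds for nonlinear Markov chains [11]. These results do not locate the threshold for the samplers considered here. To our knowledge, the exponents $d/(2d-8)$ and the transition at $d=8$ are new.

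**Smoothing Beyond the Birthday Bound.** The closest result in spirit is the noisy de Finetti theorem of Han and Niles-Weed [12]. It improves $q^2/N$ to $(q/N)^2$ when every coordinate passes through a sufficiently regular kernel, in particular one of finite $\chi^2$-capacity. Our smoothing has infinite capacity, because a particle may have jumped at the last step. The recent jumps are what produce the transition.

**Tools.** We use the second moment method and Hoeffding's decomposition, as does [12]. Hiding a signal in a component shared by all observations is the "blanket" idea of [13]. Lemma 4 is a version of the Hellinger chain rule [14] and of classical contiguity criteria [15]. Appendix E uses Nash's argument [16]; see [17] for related estimates on Metropolis chains.

### 1.3 Common Notation

For a signed measure $\sigma$, we write $\sigma f=\sigma(f)=\int f\,d\sigma$, and $\|\sigma\|$ for the total mass of $|\sigma|$. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $H^2\le\|P-P'\|\le2H$. Distance on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ is written $|x-x'|$.

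## 2 Nonlinear MCMC

Let $\pi$ be the target, $\eta$ the auxiliary distribution, and $G=d\pi/d\eta$. Let $K$ and $Q$ be Markov kernels with $\pi K=\pi$ and $\eta Q=\eta$.

**Jump Interactions.** Both interactions of [1] select a point $y$ with weight $w(y)$ and accept it with probability $\alpha(x,y)$:
$$J_y(x,\cdot)=\alpha(x,y)\delta_y+(1-\alpha(x,y))\delta_x,\qquad J_m=\frac1{m(w)}\int m(dy)\,w(y)J_y .$$
The Boltzmann–Gibbs interaction has $w=G$ and $\alpha=1$. The accept-reject interaction has $w=1$ and $\alpha(x,y)=1\wedge\frac{G(y)}{G(x)}$. In both cases $\eta(w)=1$ and $\pi J_\eta=\pi$. For $\varepsilon\in(0,\frac12]$, set
$$K_m=(1-\varepsilon)K+\varepsilon J_m .$$

**Interacting Particle System.** The auxiliary particles $Y^1,\dots,Y^N$ are independent $Q$-chains. Given these, the primary particles $X^1,\dots,X^N$ move independently by $K_m$, where $m$ is the current empirical measure of the auxiliary particles.

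We study the stationary regime, in which the $Y^j$ are stationary and the $X^i$ were started in the remote past. Write $P_q$ for the law of $(X^1,\dots,X^q)$ at a fixed time. For the samplers below, $P_q$ is the long-time limit from any initialization.

## 3 Convergence Analysis

Let $\pi$ and $\eta$ have smooth positive densities on $\mathbb T^d$, and fix $\lambda\ge1$. Let $K$ and $Q$ be Metropolis-adjusted Langevin (MALA) kernels with step sizes in $[\varepsilon/\lambda,\lambda\varepsilon]$. Thus jumps are attempted at a rate of order one per unit of Langevin time. Define
$$q_*=\min\Big(\frac{\sqrt N}{\varepsilon},\,N_d\Big),\qquad N_d=\begin{cases}N,&d\le7,\\ N/\sqrt{\log N},&d=8,\\ N^{d/(2d-8)},&d\ge9.\end{cases}$$

**Theorem 1 (Size of Chaos).** There are $c,C,N_0>0$, depending only on $d,\pi,\eta,\lambda$, such that for either interaction and all $\varepsilon\in(0,\frac12]$, $N\ge N_0$ and $2\le q\le N$,
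$$c\min\Big(1,\frac{q^2}{q_*^2}\Big)\le H^2(P_q,\pi^{\otimes q})\le C\frac{q^2}{q_*^2},\qquad \|P_q-\pi^{\otimes q}\|\ge2-C\frac{q_*^2}{q^2}.$$

Some consequences are worth spelling out.

- We have $\|P_q-\pi^{\otimes q}\|\to0$ if and only if $q=o(q_*)$. If $q/q_*\to\infty$, the two laws become singular.
- For fixed $\varepsilon$, the order $q^2/N$ in [1] cannot be improved. For $\varepsilon\to0$, chaos extends beyond $\sqrt N$ in every dimension.
- For $d\le7$ and $\varepsilon=O(N^{-1/2})$, we get the same rate $(q/N)^2$ as for diffusions, although particles copy each other exactly.
- For $d\ge9$, reducing the step size helps until $\varepsilon\asymp N^{-2/(d-4)}$ and no further. The exponent is then $9/10$ for $d=9$ and $3/4$ for $d=12$, and it tends to $1/2$ as $d\to\infty$.

Recall that $(P_N)$ is *contiguous* to $(\pi^{\otimes N})$ if $\pi^{\otimes N}(F_N)\to0$ implies $P_N(F_N)\to0$.

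**Theorem 2 (The Whole Output).** Let $\varepsilon=\varepsilon_N$. Then $(P_N)$ is contiguous to $(\pi^{\otimes N})$ if and only if $d\le7$ and $N\varepsilon_N^2\to0$.

In this regime, every consistency statement and every rate of convergence in probability for i.i.d. samples also holds for the sampler's output, whatever the statistic.

### 3.1 Why Dimension Eight

The following count is heuristic. Two particles last jumped to the same auxiliary particle with probability of order $1/N$. They are still within distance $\varrho$ if both jumps happened in the last $\varrho^2$ units of time, which has probability of order $\varrho^4$. So the pair density has an excess of order $N^{-1}|x-x'|^{4-d}$ when $d>4$. This is square integrable exactly when $d<8$.

For $d>8$, the signal is concentrated at $\varrho=N^{-1/(d-4)}$, where the excess is of order one. A related pair that close first appears when $q^2\varrho^4/N\asymp1$, that is, when $q\asymp N_d$. Separately, exact ties appear when $q^2\varepsilon^2/N\asymp1$.

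### 3.2 Upper Bounds

A direct entropy or $\chi^2$ computation is not available, since ties make both infinite. We instead bound how much $k$ particles reveal about the next one. By symmetry, it suffices to bound how much they reveal about a single auxiliary trajectory, with the others given. We split the influence of that trajectory according to the age of the jump (Appendix B). Terms with at most one recent jump are small in $L^2$, and the remaining terms are small in total variation (Appendix C).

### 3.3 Lower Bounds

Counting close pairs detects ties and is optimal for $d\ge9$. For $d\le8$ we use a degenerate $U$-statistic. When $d=8$ its kernel is a truncation of $|x-x'|^{-4}$, which collects evidence from order $\log N$ scales (Appendix D).

## 4 Conclusion

Local moves can hide the dependence created by copying, up to a limit that depends on the dimension. Below dimension eight, steps of size $o(N^{-1/2})$ make the output contiguous to an i.i.d. sample. From dimension eight on, no step size achieves this at a fixed jump rate.

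Our constants depend on the dimension and the target, and our sharp results concern a compact state space. On $\mathbb R^d$, the tails of $\pi$ may change the answer. We leave that case open, together with systems in which the primary particles copy one another.

## A Notation & Assumptions

The proofs use only the following assumptions, in which $A\ge1$ is a constant. Appendix E verifies them for the samplers of Section 3.

**Assumption 1 (Smoothing).** The state space is Polish, and:

- **G1.** $1/A\le G\le A$.
- **K1.** For $n\ge1$ we have $K^n=S_n+R_n$, for nonnegative kernels satisfying
$$S_n1\le Ae^{-n/A},\qquad \pi S_n\le Ae^{-n/A}\pi,\qquad R_n(x,\cdot)\le A\big(1+(n\varepsilon)^{-d/2}\big)\pi .$$
- **K2.** $K^n(x,\cdot)\ge\pi/A$ for $n\ge A/\varepsilon$.

**Assumption 2 (Locality).** The space is $\mathbb T^d$, the densities of $\pi$ and $\eta$ are smooth and positive, and
$$\sup_x\int K^n(x,dx')|x-x'|^2\le An\varepsilon,\qquad \iint\eta(dy)Q^n(y,dy')|y-y'|^2\le An\varepsilon .$$

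Appendices B and C use only Assumption 1. There we may suppose $d\ge5$, since K1 for $d\le4$ implies K1 for $d=5$ after doubling $A$.

Throughout, $N$ is sufficiently large. Constants $c,C>0$ may change from line to line and do not depend on $N$, $q$ or $\varepsilon$.

## B The Influence of One Auxiliary Particle

Given the auxiliary trajectories, the primary particles are i.i.d. with a random law $\mu$. Thus $P_q=\mathbb E[\mu^{\otimes q}]$. The law $\mu$ is well defined because $J_m(x,\cdot)\ge A^{-2}m$, and it is a symmetric function of the trajectories.

We index time by age, so $Y^j_n$ is the position used $n$ steps before the last step. Let $0\le T_1<T_2<\cdots$ be the ages of the jump attempts of a primary particle, and let $\mathbb E_T$ average over these ages only. The number of $K$-steps after attempt $i$ is $\tau_i=T_i-i+1$. With $\tau_0=0$, the increments of $(\tau_i)$ are i.i.d. with probabilities $\varepsilon(1-\varepsilon)^n$, $n\ge0$. Put
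$$K_i=K^{\tau_i-\tau_{i-1}},\quad Z_i^j=Y^j_{T_i},\quad m_i=\frac1N\sum_j\delta_{Z_i^j},\quad m_i'=\frac1{N-1}\sum_{j\ge2}\delta_{Z_i^j}.$$
Let $\mathcal G=\sigma(Y^2,\dots,Y^N)$, and set $b=1/(2A^2)$, $\rho=1-b$ and $\beta=1-b/2$.

### B.1 Old and Young Jumps

We will bound the influence of $Y^j$ by the measure
$$r_j=\mathbb E_T\sum_{i\ge1}\beta^i\,\delta_{Z_i^j}K^{\tau_i}.$$
The $r_j$ are i.i.d., with $\|r_j\|\le C$ and $\mathbb Er_j\le C\pi$. Also $r_j\ge c\pi$, by K2 and $\mathbb P(\tau_1\ge A/\varepsilon)\ge c$.

Let $n_*=\lceil N^{-2/(d-4)}/\varepsilon\rceil$ and $t=n_*\varepsilon$. Then
$$t^{2-d/2}\le N,\qquad \frac{t^2}N\le\frac{2\varepsilon^2}N+2N^{-d/(d-4)}\le\frac C{q_*^2}.\tag{1}$$
Split $r_j=r_j^o+r_j^y+r_j^z$ as follows. The *old* part $r_j^o$ keeps the terms with $\tau_i\ge n_*$, with $R_{\tau_i}$ in place of $K^{\tau_i}$. Of what is left, the *young* part $r_j^y$ is the contribution of $i=1$, and $r_j^z$ is the contribution of $i\ge2$.

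A bar denotes the average over $j\ge2$, as in $\bar r$ or $\bar r^o$. We write $\langle\cdot,\cdot\rangle$ for the $L^2(\pi)$ inner product of densities.

**Lemma 1.** We have $\|r_j^y\|\le Ct$, $\mathbb Er_j^y\le Ct\pi$ and $\|r_j^z\|\le Ct^2$. Moreover,
$$\langle r_j^o,r_{j'}^o\rangle\le CN\ \text{ for all }j,j',\qquad \mathbb E\big[\langle r_1^o,r_2^o\rangle^2\big]\le CN^2/N_d^2 .$$

*Proof.* Generating functions give
$$\omega_n:=\sum_{i\ge1}\beta^i\mathbb P(\tau_i=n)=\frac{\beta\varepsilon(1-\varepsilon)^n}{(1-\beta\varepsilon)^{n+1}}\le2\varepsilon e^{-c\varepsilon n}.$$
Convolving with the law of $\tau_1$ gives $\sum_{i\ge2}\beta^i\mathbb P(\tau_i=n)\le2(n+1)\varepsilon^2$. The first three bounds follow by summing over $n<n_*$, applying the bounds on $S_n$ for $n\ge n_*$, and using $\varepsilon\le t$ and $\eta\le A\pi$.

Let $u_n=1+(n\varepsilon)^{-d/2}$. The density of $r_j^o$ has the form $\sum_{n\ge n_*}\omega_nf_{j,n}$, where
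$$\pi(f_{j,n})\le1,\qquad 0\le f_{j,n}\le Au_n,\qquad \mathbb Ef_{j,n}\le A .$$
Write $\langle r_j^o,r_{j'}^o\rangle=\sum_{n\ge n_*}B_n$, where $B_n=\sum_{l\vee l'=n}\omega_l\omega_{l'}\pi(f_{j,l}f_{j',l'})$. Bounding the factor with the larger index by its supremum gives $B_n\le Cn\varepsilon\,\omega_nu_n$. Hence $\sum B_n\le C(1+t^{2-d/2})\le CN$.

If $j\ne j'$, independence gives $\mathbb E\sum_{l\le n}B_l\le C(n\varepsilon)^2$. Therefore
$$\mathbb E\Big(\sum_nB_n\Big)^2\le2\sum_n\|B_n\|_\infty\,\mathbb E\sum_{l\le n}B_l\le C\sum_{n\ge n_*}\varepsilon(n\varepsilon)^3u_ne^{-c\varepsilon n}.$$
The last sum is $O(1)$ for $d\le7$ and $O(\log N)$ for $d=8$. For $d\ge9$ it is $O(t^{4-d/2})=O(N^{(d-8)/(d-4)})$. In each case it is $O(N^2/N_d^2)$. ∎

### B.2 Leaving One Particle Out

Define $D_y=w(y)(J_y-J_\eta)$. Then
$$J_m-J_\eta=\frac1{m(w)}\int m(dy)D_y,\qquad\int\eta(dy)D_y=0,\qquad D_y1=0.\tag{2}$$

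**Lemma 2.** There is a $\mathcal G$-measurable probability measure $\nu$ such that, with $\Delta=\mu-\nu$,
$$\mu\ge(1-C/N)\nu,\qquad \nu\ge c(\pi+\bar r^y),\qquad \mu+\nu+N|\Delta|\le C(r_1+\bar r).$$

*Proof.* We have $J_{m_i}=(1-p_i)J_{m_i'}+p_iJ_{Z_i^1}$, where $p_i=w(Z_i^1)/(Nm_i(w))\le A^2/N$. Hence the kernels
$$L_i=J_{m_i}-bm_i',\qquad L_i'=(1-A^2/N)J_{m_i'}-bm_i'$$
satisfy $0\le L_i'\le L_i$. Decomposing according to the most recent use of a term $bm_h'$ gives
$$\mu=\mathbb E_T\sum_{h\ge1}b\,m_h'K_hL_{h-1}K_{h-1}\cdots L_1K_1.\tag{3}$$

Let $\nu_0\le\mu$ be the same expression with $L'$ in place of $L$. It is $\mathcal G$-measurable and has mass $b/(b+A^2/N)$. Set $\nu=\nu_0/\|\nu_0\|$, which gives the first inequality. The second follows from the term $h=1$ and K2.

For the third, say that a nonnegative kernel $M$ has *type* $(\gamma,\xi)$ if $M1\le\gamma$ and $M(x,\cdot)\le\gamma(\delta_x+C\xi)$. If $M_l$ has type $(\gamma_l,\xi_l)$ and $\sigma$ is a probability measure, then induction on the number of factors gives
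$$\sigma K_hM_{h-1}K_{h-1}\cdots M_1K_1\le\Big(\prod_{l<h}\gamma_l\Big)\Big(\sigma K^{\tau_h}+C\sum_{l<h}\xi_lK^{\tau_l}\Big).\tag{4}$$
With $\xi_l=\delta_{Z_l^1}+m_l'$, the kernels $L_l$ and $L_l'$ have type $(\rho,\xi_l)$, and $L_l-L_l'$ has type $(C/N,\xi_l)$. Applying (4) to (3) and to the telescoped difference $\mu-\nu_0$ yields
$$\mu+N(\mu-\nu_0)\le C\,\mathbb E_T\sum_hh\rho^h\sum_{l\le h}\xi_lK^{\tau_l}\le C(r_1+\bar r).$$
Here we used $\sum_{h\ge l}h\rho^h\le C\beta^l$. Finally, $0\le\nu-\nu_0\le C\mu/N$. ∎

**Lemma 3.** We have $\mu-\pi=\frac1N\sum_jg_j$, where $g_j$ is obtained from $g_1$ by interchanging $Y^1$ and $Y^j$. Moreover, there is a random signed measure $g$ with
$$\mathbb E[g\mid\mathcal G]=0,\qquad |g|+N|g_1-g|\le C(r_1+\bar r^o+\bar r^z).$$

*Proof.* Let $\mu_i$ be the law of the primary particle just before attempt $i$, given $Y$ and $T$. Replace $J_{m_1},J_{m_2},\dots$ by $J_\eta$ one at a time. The resulting laws converge to $\pi$, since $J_\eta\ge b\eta$ and both $K$ and $J_\eta$ preserve $\pi$. By (2), the telescoping sum gives the first claim with
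$$g_j=\mathbb E_T\sum_{i\ge1}\frac1{m_i(w)}\,\mu_iD_{Z_i^j}K_iJ_\eta K_{i-1}\cdots J_\eta K_1 .$$
Because $D_y1=0$, each $J_\eta$ here can be replaced by $\bar L=J_\eta-b\eta$. Expanding $\mu_i$ as in (3), we get
$$g_1=\mathbb E_T\sum_{h>i\ge1}\frac b{m_i(w)}\,m_h'K_hL_{h-1}\cdots L_{i+1}K_{i+1}\,D_{Z_i^1}\,K_i\bar L\cdots\bar LK_1 .$$
Define $g$ by replacing $m_i(w)$ with $m_i'(w)$ and each $L_l$ with $L_l'$. Then $Y^1$ enters each summand only through $D_{Z_i^1}$, so $\mathbb E[g\mid\mathcal G]=0$ by (2).

The kernel $\bar L$ has type $(\rho,\pi)$, and $|D_y|$ has type $(C,\delta_y+\pi)$. The factor at attempt $1$ is always one of these two, so the measure $m_1'$ does not appear when we apply (4). Each summand of $g$ is therefore dominated by
$$C\rho^h\Big(\sum_{l=1}^h(\delta_{Z_l^1}+\pi)K^{\tau_l}+\sum_{l=2}^hm_l'K^{\tau_l}\Big).$$
The summands of $g_1-g$ obey the same bound with an extra factor $Ch/N$, by telescoping and $|m_i(w)-m_i'(w)|\le C/N$. Now sum over $i$ and $h$, using $\sum_{h\ge l}h^2\rho^h\le C\beta^l$ and $\pi\le Cr_1$. The terms of $\bar r$ with $l\ge2$ all belong to $\bar r^o+\bar r^z$. ∎

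## C Upper Bounds

Call a signed measure $\Theta$ *$(a,a')$-small* relative to a probability measure $\Gamma$ if
$$\Theta=u\Gamma+\Theta'',\qquad\Gamma(u^2)\le a,\qquad\|\Theta''\|\le a' .$$
We use three elementary properties.

- Smallness passes to any $\widetilde\Theta$ with $|\widetilde\Theta|\le|\Theta|$.
- If $\widetilde\Gamma\ge c\Gamma$, then $\Theta$ is $(a/c,a')$-small relative to $\widetilde\Gamma$.
- If all the objects are random, then $\mathbb E\Theta$ is $(\mathbb Ea,\mathbb Ea')$-small relative to $\mathbb E\Gamma$, by the conditional Jensen inequality.

### C.1 Predicting the Next Particle

**Proposition 1.** For $0\le k<N$, the measure $P_{k+1}-\pi\otimes P_k$ is $\big(C(k+1)/q_*^2,\ Ckt^2/N\big)$-small relative to $\pi\otimes P_k$.

*Proof.* By Lemma 3 and symmetry,
$$P_{k+1}-\pi\otimes P_k=\mathbb E[g\otimes\mu^{\otimes k}]+\mathbb E[(g_1-g)\otimes\mu^{\otimes k}].\tag{5}$$
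We begin with the first term. We will use only that $\mathbb E[g\mid\mathcal G]=0$ and $|g|\le C(r_1+\bar r^o+\bar r^z)$. Write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal G]$.

*Step 1: splitting.* Write $g=g^o+g^y+g^z$, with
$$|g^o|\le C(r_1^o+\bar r^o),\qquad|g^y|\le Cr_1^y,\qquad\|g^z\|\le Ct^2 .$$
Since $\bar r^y\le C\nu$, we can likewise write $N\Delta=\Delta^o+\Delta^y+\Delta^z$, with
$$|\Delta^o|\le C(r_1^o+\bar r^o+\nu),\qquad|\Delta^y|\le C(r_1^y+t\nu),\qquad\|\Delta^z\|\le Ct^2 .$$
After subtracting multiples of $\nu$, each piece of $N\Delta$ has total mass zero.

Expand $\mathbb E'[g\otimes(\nu+\Delta)^{\otimes k}]$ according to the set $I\subset\{1,\dots,k\}$ of coordinates carrying $\Delta$. The term $I=\emptyset$ vanishes. A term with $|I|=s\ge1$ is, up to the order of coordinates, $\Theta_s\otimes\nu^{\otimes(k-s)}$, where
$$\Theta_s=N^{-s}\,\mathbb E'\big[(g^o+g^y+g^z)\otimes(\Delta^o+\Delta^y+\Delta^z)^{\otimes s}\big].$$
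Let $\Theta_s'$ collect the products with no $z$-factor and at most one $y$-factor. Every other product has a $z$-factor or two $y$-factors, and there are at most $3^{s+1}$ products. Hence
$$\|\Theta_s-\Theta_s'\|\le(C/N)^st^2.\tag{6}$$

*Step 2: all factors old.* Let $\|\cdot\|_2$ denote the norm of a density in $L^2(\pi\otimes\nu^{\otimes s})$. Let a hat indicate that $Y^1$ is replaced by an independent copy, and put
$$\kappa=1+\langle r_1^o+\bar r^o,\ \hat r_1^o+\bar r^o\rangle .$$
Lemma 1 gives $\kappa\le CN$. With Minkowski's inequality it also gives $\mathbb E\kappa^2\le CN^2/N_d^2$, because the diagonal terms of $\langle\bar r^o,\bar r^o\rangle$ contribute $O(1)$.

The inner product of $g^o$ and $\hat g^o$ in $L^2(\pi)$ is at most $C\kappa$ in absolute value. So is that of $\Delta^o$ and $\hat\Delta^o$ in $L^2(\nu)$, since $\nu\ge c\pi$. Therefore
$$\big\|\mathbb E'[g^o\otimes(\Delta^o)^{\otimes s}]\big\|_2^2\le C^s\,\mathbb E'\kappa^{s+1}\le C^sN^{s-1}\,\mathbb E'\kappa^2 .$$

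*Step 3: one young factor.* Call this factor $\sigma$, and let $\varpi\in\{\pi,\nu\}$ be the reference measure of its coordinate. Lemma 1 gives $\mathbb E'|\sigma|\le Ct\varpi$. The product of the $s$ old factors has $L^2$ norm at most $(CN)^{s/2}$. So the integral of a bounded function $\varphi$ against the averaged product is at most
$$(CN)^{s/2}\,\mathbb E'\!\int|\sigma|(dx)\,\|\varphi(x,\cdot)\|_2\le Ct\,(CN)^{s/2}\|\varphi\|_2$$
in absolute value. By duality, the averaged product has an $L^2$ density of norm at most $Ct(CN)^{s/2}$. There are $s+1$ such products, so with Step 2,
$$\|\Theta_s'\|_2^2\le(C/N)^s\big(\mathbb E'\kappa^2/N+t^2\big).\tag{7}$$

*Step 4: summation.* The density of the $\Theta'$-term indexed by $I$ depends only on $x_0$ and $(x_i)_{i\in I}$. It has zero $\nu$-integral in each $x_i$ with $i\in I$. These densities are therefore orthogonal in $L^2(\pi\otimes\nu^{\otimes k})$.

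Since $k\le N$, we have $\sum_{s\ge1}\binom ks(C/N)^s\le C'k/N$. By (6) and (7), $\mathbb E'[g\otimes\mu^{\otimes k}]$ is
$$\Big(\frac{Ck}N\Big(\frac{\mathbb E'\kappa^2}N+t^2\Big),\ \frac{Ckt^2}N\Big)\text{-small}$$
relative to $\pi\otimes\nu^{\otimes k}$. By Lemma 2, $\mathbb E'\mu^{\otimes k}\ge(1-C/N)^k\nu^{\otimes k}\ge c\nu^{\otimes k}$. So the same holds relative to $\pi\otimes\mathbb E'\mu^{\otimes k}$. Averaging over $\mathcal G$ and using (1), the first term of (5) is $(Ck/q_*^2,\ Ckt^2/N)$-small relative to $\pi\otimes P_k$.

*Step 5: the remainder.* By Lemma 3 and symmetry, the second term of (5) is dominated by
$$\frac CN\,\mathbb E[r_1\otimes\mu^{\otimes k}]=\frac CN\,\mathbb E[(r_1-\mathbb Er_1)\otimes\mu^{\otimes k}]+\frac CN\,\mathbb Er_1\otimes P_k .$$
Steps 1–4 apply to $r_1-\mathbb Er_1$ in place of $g$, since $\mathbb Er_1\le C\pi\le Cr_1$. The last term is $(C/N^2,0)$-small, and $q_*\le N$. ∎

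### C.2 From Predictions to the Joint Law

**Lemma 4.** Suppose that $P_{k+1}-\pi\otimes P_k$ is $(a_k,a_k')$-small relative to $\pi\otimes P_k$ for $0\le k<q$. Let $a=\sum a_k$ and $a'=\sum a_k'$. Then $H^2(P_q,\pi^{\otimes q})\le C(a+a')$. Moreover, for every event $F$ and all $\Lambda\ge2$ and $L>0$,
$$P_q(F)\le e^L\pi^{\otimes q}(F)+C_\Lambda\frac{1+a+a'}L+\frac{16a}\Lambda+4a'.\tag{8}$$

*Proof.* Let $\ell$ be the density of $P_{k+1}$ relative to $\pi\otimes P_k$, with $\ell=\infty$ on the singular part. Elsewhere $\ell=1+u+v$, where $\|u\|_2^2\le a_k$, and $\|v\|_1$ plus the singular mass is at most $a_k'$. Considering which of $|u|$ and $|v|$ is larger gives
$$(\sqrt\ell-1)^2\le4u^2+2|v|,\qquad \ell\,1_{\ell>\Lambda}\le16u^2/\Lambda+4|v|.\tag{9}$$
In particular, $S:=\sum_kH^2(P_{k+1},\pi\otimes P_k)\le4a+2a'$.

Under $P_q$, let $\ell_k=\ell(X^{k+1};X^1,\dots,X^k)$ and $\zeta_k=\ell_k^{-1/2}-1$. Let $H_k$ be the Hellinger distance between $\pi$ and the conditional law of $X^{k+1}$ given $X^1,\dots,X^k$. Conditionally on these particles, $\zeta_k$ has mean $-H_k^2/2$ and second moment at most $H_k^2$. Also $\sum\mathbb EH_k^2=S$. So the martingale sum $M=\sum(\zeta_k+H_k^2/2)$ satisfies $\mathbb EM^2\le S$.

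We claim that
$$\prod(1+\zeta_k)\ge1+\sum\zeta_k-8\sum\zeta_k^2-M^2 .$$
If $\sum\zeta_k^2\le\frac14$, this follows from $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. Otherwise the right side is at most $M-1-M^2<0$. The left side has expectation $1-\frac12H^2(P_q,\pi^{\otimes q})$, so $H^2(P_q,\pi^{\otimes q})\le19S$.

For (8), note that by (9) some $\ell_k$ exceeds $\Lambda$ with probability at most $16a/\Lambda+4a'$. Off that event,
$$\sum\log\ell_k\le-2\sum\zeta_k+C_\Lambda\sum\zeta_k^2 .$$
The right side has $L^1$ norm at most $C_\Lambda(1+S)$. Now use Markov's inequality together with $P_q(F\cap\{\prod\ell_k\le e^L\})\le e^L\pi^{\otimes q}(F)$. ∎

## D Lower Bounds

We now use both assumptions. Say that the dependence is *visible at scale $\sigma$* if, for all $2\le q\le N$,
$$H^2(P_q,\pi^{\otimes q})\ge c\min(1,q^2/\sigma^2)\quad\text{and}\quad\|P_q-\pi^{\otimes q}\|\ge2-C\sigma^2/q^2 .$$

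Let $e_j=\sum_{l\ge0}\varepsilon(1-\varepsilon)^lK^l(Y_l^j,\cdot)$. Considering only the last attempt gives $\mu\ge\frac bN\sum_je_j$.

For $n\ge1$ with $(n-1)\varepsilon\le\frac12$, put $\varrho_n=6\sqrt{A(n-1)\varepsilon}$. Let $e_{j,n}$ be the sum of the terms $l<n$ of $e_j$, restricted to the closed ball of radius $\varrho_n/2$ about $Y_0^j$. A draw from $K^l(Y_l^j,\cdot)$ has mean squared distance at most $4Al\varepsilon$ from $Y_0^j$. Markov's inequality therefore gives
$$\|e_{j,n}\|\le n\varepsilon,\qquad\mathbb E\|e_{j,n}\|\ge n\varepsilon/4.\tag{10}$$

### D.1 Close Pairs

**Proposition 2.** The dependence is visible at scale $\sqrt N/\varepsilon$, and a tie occurs with $P_q$-probability at least $c\min(1,q^2\varepsilon^2/N)$. If $d\ge9$, the dependence is also visible at scale $N_d$.

*Proof.* Fix $n$ as above, and put $s=n\varepsilon\le1$ and $\Lambda=q^2s^2/N$. Let $W$ count the pairs of particles at distance at most $\varrho_n$.

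Given $Y$, realize each particle as a draw from a mixture with components $\frac bNe_{j,n}$ and a remainder. The weights $p_j=\frac bN\|e_{j,n}\|$ are i.i.d. and at most $s/N$. Let $W'\le W$ count the pairs drawn from the same component $j$. By (10), $c_0\Lambda\le\mathbb EW'\le\Lambda$ for some constant $c_0\in(0,1)$. Separating equal, overlapping and disjoint pairs gives
$$\operatorname{Var}W'\le\mathbb EW'+q^3N\,\mathbb Ep_1^3+q^4\operatorname{Var}\Big(\sum_jp_j^2\Big)\le\Lambda+\frac{q^3s^3}{N^2}+\frac{q^4s^4}{N^3}\le3\Lambda .$$

Let $v\le C\varrho_n^d$ be the largest $\pi$-mass of a ball of radius $\varrho_n$, and suppose that
$$Nv/s^2\le c_0^2/16.\tag{11}$$
Under $\pi^{\otimes q}$, the count $W$ has mean at most $q^2v\le c_0^2\Lambda/16$ and variance at most $q^2v+q^3v^2\le2\Lambda$. Chebyshev's inequality for the event $\{W>c_0\Lambda/2\}$ gives $\|P_q-\pi^{\otimes q}\|\ge2-C/\Lambda$.

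If $\Lambda\le1$, the second moment method gives $P_q(W\ge1)\ge c_0^2\Lambda/4$, whereas $\pi^{\otimes q}(W\ge1)\le c_0^2\Lambda/16$. Hence $H^2\ge c\Lambda$. If $\Lambda>1$, apply this to a smaller block with $\Lambda\in[\frac14,1]$. Thus (11) implies visibility at scale $\sqrt N/s$.

For $n=1$ we have $\varrho_n=v=0$, which proves the first two claims. Now let $d\ge9$, and put $s_0=c_1N^{-2/(d-4)}$ for a small constant $c_1$. If $\varepsilon\le s_0$, take $n=\lfloor s_0/\varepsilon\rfloor$. Then $Nv/s^2\le CNs_0^{d/2-2}=Cc_1^{d/2-2}$, so (11) holds, and $\sqrt N/s\asymp N_d$. If $\varepsilon>s_0$, then $\sqrt N/\varepsilon\le N_d/c_1$ and the first claim suffices. ∎

### D.2 Quadratic Statistics

For bounded $\varphi$, Lemma 2 and the Cauchy–Schwarz inequality give $\mathbb E(\Delta\varphi)^2\le C\pi(\varphi^2)/N^2$. Lemma 3 gives $|P_1-\pi|=|\mathbb E(g_1-g)|\le C\pi/N$. The Efron–Stein inequality gives $\operatorname{Var}(\mu\varphi)\le N\,\mathbb E(\Delta\varphi)^2$. Together these yield
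$$\mathbb E(\mu\varphi-\pi\varphi)^2+\mathbb E(\nu\varphi-\pi\varphi)^2\le C\pi(\varphi^2)/N.\tag{12}$$

**Lemma 5.** Let $\Phi(x,x')$ be symmetric, with $\pi\Phi(x,\cdot)=0$ for all $x$, $\pi^{\otimes2}(\Phi^2)\le1$ and $\|\Phi\|_\infty\le\sqrt N$. If $\theta=P_2(\Phi)>0$, the dependence is visible at scale $1/\theta$.

*Proof.* Let $U=\sum_{i<j\le q}\Phi(X^i,X^j)$. Under $\pi^{\otimes q}$ it has mean zero and variance at most $q^2$. Under $P_q$ it has mean $\binom q2\theta$. With $\psi(x)=\mu\Phi(x,\cdot)$, conditioning on $Y$ gives
$$\operatorname{Var}U\le q^2\,\mathbb E\mu^{\otimes2}(\Phi^2)+q^3\,\mathbb E\mu(\psi^2)+q^4\operatorname{Var}(\mu^{\otimes2}\Phi).$$

Symmetrizing Lemma 2 gives $\mu\le\frac CN\sum_jr_j$. Hence $\mathbb E\mu^{\otimes2}(\Phi^2)\le C(1+\|\Phi\|_\infty^2/N)\le C$.

Next let $\psi'(x)=\nu\Phi(x,\cdot)$. It is independent of $r_1$, and $|\psi-\psi'|\le C/\sqrt N$. By (12),
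$$\mathbb Er_1(\psi^2)\le C\,\mathbb E\pi(\psi'^2)+C/N\le C/N .$$
By symmetry the same bound holds for every $r_j$, so $\mathbb E\mu(\psi^2)\le C/N$.

Finally, $\mu^{\otimes2}\Phi-\nu^{\otimes2}\Phi=\Delta(\psi+\psi')$. The Efron–Stein inequality gives
$$\operatorname{Var}(\mu^{\otimes2}\Phi)\le\frac CN\,\mathbb E(r_1+\bar r)\big((\psi+\psi')^2\big)\le\frac C{N^2}.$$

Thus $\operatorname{Var}U\le Cq^2$, and Chebyshev's inequality gives the total variation bound. The Hellinger bound follows from the Cauchy–Schwarz inequality in the form $(PU-P'U)^2\le2H^2(P,P')\big(P(U^2)+P'(U^2)\big)$. ∎

### D.3 Dimension Eight

**Lemma 6.** $P_2\ge(1-C/N)\,\pi^{\otimes2}+\frac cN\,\mathbb E[e_1\otimes e_1]$.

*Proof.* Write $J_y=b\delta_y+\widetilde L_y$, where $\widetilde L_y\ge0$ has mass $\rho$. Expanding over the labels selected since the most recent use of a term $b\delta_y$ gives
$$\mu=\mathbb E_T\sum_{h\ge1}\ \sum_{j_1,\dots,j_h}\ \prod_{l\le h}\frac{w(Z_l^{j_l})}{Nm_l(w)}\ \ b\,\delta_{Z_h^{j_h}}K_h\widetilde L_{Z_{h-1}^{j_{h-1}}}\cdots\widetilde L_{Z_1^{j_1}}K_1 .$$
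Let $\widetilde L=\int\eta(dy)w(y)\widetilde L_y$. The same expansion for $J_\eta$ gives $\pi=\sum_h\pi_h$, where by (4)
$$\pi_h=\mathbb E_T\big[b\,(w\eta)K_h\widetilde L\cdots\widetilde LK_1\big]\le Ch\rho^h\pi .$$

All terms of $\mu\otimes\mu$ are nonnegative. We keep two disjoint families of them.

First keep the terms of lengths $h,h'$ whose $p=h+h'$ labels are distinct. Given those $p$ trajectories, each normalizer $m_l(w)$ has mean at most $1+Ap/N$. The function $(u_1,\dots,u_p)\mapsto\prod u_l^{-1}$ is convex on $(0,\infty)^p$. By Jensen's inequality, these terms contribute in expectation at least
$$\frac{N(N-1)\cdots(N-p+1)}{N^p(1+Ap/N)^p}\,\pi_h\otimes\pi_{h'}\ge\Big(1-\frac{Cp^2}N\Big)\pi_h\otimes\pi_{h'} .$$
The sum over $h,h'$ is at least $(1-C/N)\pi^{\otimes2}$.

Second, keep the terms with $h=h'=1$ and equal labels. They contribute at least $\frac cN\mathbb E[e_1\otimes e_1]$. ∎

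**Proposition 3.** If $d=8$, the dependence is visible at scale $N/\sqrt{\log N}$.

*Proof.* For $0<\varrho\le1$, take the largest $n$ with $\varrho_n\le\varrho$. Then $n\varepsilon\ge\varrho^2/(36A)$, so (10) gives
$$\mathbb E[e_1\otimes e_1]\big(|x-x'|\le\varrho\big)\ge c\varrho^4 .$$
Let $\Phi_0(x,x')=\max(|x-x'|,N^{-1/10})^{-4}$. Integrating the last bound against $4\varrho^{-5}d\varrho$ over $[N^{-1/10},1]$ gives $\mathbb E[e_1\otimes e_1](\Phi_0)\ge c\log N$.

Since $d=8$, the function $\phi(x)=\pi\Phi_0(x,\cdot)$ is bounded by $C$, and $\pi^{\otimes2}(\Phi_0^2)\le C\log N$. Put $\Phi_1(x,x')=\Phi_0(x,x')-\phi(x)-\phi(x')+\pi\phi$. By Lemma 6,
$$P_2(\Phi_1)=(P_2-\pi^{\otimes2})(\Phi_0)-2(P_1-\pi)(\phi)\ge\frac{c\log N-C}N .$$
Apply Lemma 5 to $\Phi_1/(C\sqrt{\log N})$. ∎

### D.4 Low Dimensions

**Proposition 4.** In every dimension, the dependence is visible at scale $N$.

*Proof.* It suffices to find $\varphi$ with $|\varphi|\le1$ and $\mathbb E(\mu\varphi-\pi\varphi)^2\ge c/N$. Lemma 5 then applies to $\Phi=\frac14(\varphi-\pi\varphi)^{\otimes2}$.

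Fix a smooth nonconstant $f$ with $|f|\le1$, and let
$$u(y)=\pi D_yf=w(y)\int\alpha(x,y)\big(f(y)-f(x)\big)\pi(dx).$$
This function is Lipschitz and has $\eta(u)=0$. It is positive at a maximum of $f$, so $\eta(u^2)>0$. Put $f_l=K_\eta^lf$. Assumption 2 gives $\|f_l-f\|_\infty\le C\sqrt{l\varepsilon}$.

Let $\mu^{(l)}$ and $\nu^{(l)}$ be $\mu$ and $\nu$ shifted $l$ steps into the past. Let $m(Y_l)$ be the empirical measure at age $l$, and $m'(Y_l)$ its version without $Y^1$. Telescoping gives
$$(\mu-\pi)f-(\mu^{(n)}-\pi)f_n=\varepsilon\sum_{l<n}F_l,\qquad F_l=\mu^{(l+1)}(J_{m(Y_l)}-J_\eta)f_l.\tag{13}$$
The variable $F_l'=\nu^{(l+1)}(J_{m'(Y_l)}-J_\eta)f_l$ is $\mathcal G$-measurable, and
$$N(F_l-F_l')=\frac{w(Y_l^1)}{m(Y_l)(w)}\,\mu^{(l+1)}(J_{Y_l^1}-J_{m'(Y_l)})f_l+N(\mu^{(l+1)}-\nu^{(l+1)})(J_{m'(Y_l)}-J_\eta)f_l .$$

The function $(J_{m'(Y_l)}-J_\eta)f_l(x)$ depends on $x$ only through $(G(x),f_l(x))$. This pair ranges over a fixed rectangle, and the dependence is uniformly Lipschitz. A finite net and Chebyshev's inequality give $\mathbb E\|(J_{m'(Y_l)}-J_\eta)f_l\|_\infty\to0$ as $N\to\infty$, uniformly in $l$ and $\varepsilon$.

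We also have $m(Y_l)(w)\to1$ in $L^1$ and $\|\Delta\|\le C/N$. Applying (12) to $\nu^{(l+1)}$ conditionally on $Y^1$, we conclude that
$$N(F_l-F_l')=\pi D_{Y_l^1}f_l+o(1)\quad\text{in }L^1,\text{ uniformly in }l\text{ and }\varepsilon .$$

Let $V=\sum_ju(Y_0^j)$, so that $\mathbb EV^2\le CN$. By symmetry and Assumption 2,
$$\mathbb E[VF_l]=N\,\mathbb E\big[u(Y_0^1)(F_l-F_l')\big]\ge\eta(u^2)-C\sqrt{l\varepsilon}-o(1).$$
Take $n=\lceil c_2/\varepsilon\rceil$ for a small constant $c_2$. The product of $V$ with (13) then has expectation at least $c_2\eta(u^2)/2$. Since $\mu^{(n)}$ has the same law as $\mu$, the Cauchy–Schwarz inequality shows that $\varphi=f$ or $\varphi=f_n$ has the required property. ∎

## E Analysis of the MALA Kernel

From $x$, MALA with step size $\delta$ proposes the increment $\xi\sim\mathcal N(\delta\nabla\log\pi(x),2\delta I_d)$. The Metropolis–Hastings ratio is computed for the periodic extension of $\pi$.

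**Proposition 5.** The samplers of Section 3 satisfy Assumptions 1 and 2, with $A$ depending only on $d,\pi,\eta,\lambda$.

*Proof.* G1 holds by compactness. Recall that $\delta\asymp\varepsilon$.

*Locality.* The logarithm of the acceptance ratio is $O(|\xi|+\delta)$. So each actual increment has conditional mean $O(\delta)$ and conditional second moment $O(\delta)$. The mean squared displacement after $n$ steps is therefore $O(n\delta+n^2\delta^2)$, which is $O(n\delta)$ on the torus. The same argument applies to $Q$, and Assumption 2 follows.

*Smoothing.* Write $K=M+B$, where $M$ is the accepted part and $B$ is multiplication by the rejection probability. The kernel $M$ has a symmetric density $k(x,x')\le C\delta^{-d/2}$ relative to $\pi$. The bound on the acceptance ratio shows that $M$ dominates $c$ times convolution with $\mathcal N(0,\delta I_d)$. In particular, $M1\ge c$ and $B1\le1-c$.

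Fix $x$, and let $F_n=K^nk(x,\cdot)$ and $v_n=\operatorname{Var}_\pi F_n$. Then $v_n\le v_0\le C\delta^{-d/2}$, and the Fourier coefficients of $F_n$ are bounded by $C$. By reversibility and the lower bound on $M$,
$$v_n-v_{n+1}=\frac12\iint\big(F_n(z)-F_n(z')\big)^2\pi(dz)K^2(z,dz')\ge c\sum_{p\in\mathbb Z^d}\min(1,\delta|p|^2)\,|\widehat F_n(p)|^2 .$$
For every $R>0$ we also have $v_n\le CR^d+C\sum_{|p|>R}|\widehat F_n(p)|^2$. Taking $R^d$ to be a small multiple of $v_n$ gives $v_n-v_{n+1}\ge c\delta v_n^{1+2/d}$, and hence $v_n\le C((n+1)\delta)^{-d/2}$.

Split $K^n$ into two halves and apply the Cauchy–Schwarz inequality. This shows that $MK^nM$ has density
$$M1(x)\,M1(x')+O\big(((n+1)\delta)^{-d/2}\big).\tag{14}$$
Since $K^{n+2}\ge MK^nM$, K2 follows.

For K1, take $S_1=K$ and $R_1=0$. For $n\ge2$, let $l=\lfloor(n-2)/4\rfloor+1$ and
$$R_n=\sum_{0\le i,i'<l}B^iMK^{n-2-i-i'}MB^{i'} .$$
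This is the contribution of paths with an acceptance among the first $l$ steps and another among the last $l$ steps. By (14) and $B1\le1-c$, its density is at most $C(1+(n\delta)^{-d/2})$. The remainder $S_n=K^n-R_n$ is nonnegative, with $S_n1\le2(1-c)^l$. It is also $\pi$-symmetric, so $\pi S_n=(S_n1)\pi$. ∎

## F Proof of the Main Results

By Proposition 5, all the results above apply to the samplers of Section 3.

*Proof of Theorem 1.* Proposition 1, Lemma 4 and (1) give the upper bound. By Propositions 2–4, the dependence is visible at both scales $\sqrt N/\varepsilon$ and $N_d$. It is therefore visible at their minimum $q_*$. ∎

*Proof of Theorem 2.* Suppose that $d\le7$ and $N\varepsilon_N^2\to0$. By Proposition 1 and (1), Lemma 4 applies with $q=N$, $a\le C$ and
$$a'\le CNt^2\le C\big(N\varepsilon_N^2+N^{-1/3}\big)\to0 .$$
If $\pi^{\otimes N}(F_N)\to0$, let $N\to\infty$, then $L\to\infty$, then $\Lambda\to\infty$ in (8). This gives $P_N(F_N)\to0$.

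Conversely, if $d\ge8$, then $q_*/N\to0$ and the two laws become singular by Theorem 1. If $N\varepsilon_N^2\not\to0$, then by Proposition 2 a tie has $P_N$-probability bounded below along a subsequence, while its $\pi^{\otimes N}$-probability is zero. In either case contiguity fails. ∎
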